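# The Limits of Implicit Regularization in Blind Deconvolution: Gradient Descent Needs Exactly One Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Wang, Chi and Chen proved that unregularized gradient descent for blind deconvolution stays incoherent and converges linearly given $m\gtrsim\mu^2K\log^9m$ samples. Here $K$ is the signal dimension and $\mu$ is the coherence of the filter. We show that the optimal power of the logarithm is one.

On the positive side, $m\gtrsim\mu^2K\log m$ samples suffice. Our main result is a lower bound for the same model and algorithm. For every $\varepsilon>0$ and every constant step size, we construct filters with $m=\mu^2K\log^{1-\varepsilon}m$ on which implicit regularization fails. The coherence $\mu$ can be an arbitrarily small power of $K$. The spectral initialization is accurate and incoherent on these instances, yet within $\log\log m$ iterations gradient descent multiplies both the error and the coherence by a power of $K$. The missing logarithm is the Lebesgue constant of the Fourier design.

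## 1 Introduction

### 1.1 Bilinear systems and empirical loss minimization

In the subspace model of blind deconvolution [1], one recovers unit vectors $h^\star,x^\star\in\mathbb C^K$ from
$$y_j=b_j^{\mathsf H}h^\star x^{\star\mathsf H}a_j,\qquad 1\le j\le m .$$
The matrix $A$ with rows $a_j^{\mathsf H}$ has i.i.d. standard complex Gaussian entries. The matrix $B$ with rows $b_j^{\mathsf H}$ consists of the first $K$ columns of the unitary $m\times m$ DFT matrix. The natural loss is
$$f(h,x)=\sum_j|b_j^{\mathsf H}hx^{\mathsf H}a_j-y_j|^2 .$$
We study the following method, which is Algorithm 3 of Ma et al. [11].

> **Algorithm 1 (vanilla gradient descent).**
>
> *Spectral initialization.* Let $h^0x^{0\mathsf H}$ be the best rank-one approximation of $M=\sum_jy_jb_ja_j^{\mathsf H}$.
>
> *Gradient updates.* With Wirtinger gradients evaluated at $(h^t,x^t)$, set
> $$h^{t+1}=h^t-\frac{\eta\,\nabla_hf}{\|x^t\|^2},\qquad x^{t+1}=x^t-\frac{\eta\,\nabla_xf}{\|h^t\|^2}.$$

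The updates commute with the rescaling $(h,x)\mapsto(\bar ch,x/c)$. We measure the error and the coherence by quantities that do not depend on this rescaling:
$$\mathrm{err}_t=\|h^tx^{t\mathsf H}-h^\star x^{\star\mathsf H}\|_{\rm F},\qquad \mu(h)=\sqrt m\,\|Bh\|_\infty/\|h\| .$$

### 1.2 Explicit and implicit regularization

The loss is well conditioned only at incoherent points. Li et al. [10] therefore enforce incoherence by a penalty and a projection. Ma et al. discovered that Algorithm 1 stays incoherent unaided, so its error contracts at every step with a constant step size. They called this *implicit regularization*.

| Method | Regularization | Sufficient sample size |
|---|---|---|
| Li et al. [10] | penalty and projection | $\mu^2K\log^2m$ |
| Pinilla and Egiazarian [12] | projection | $\mu^2K\log K$ |
| Ma et al. [11], Chen et al. [4] | none | $\mu^2K\log^9m$ |
| This paper | none | $\mu^2K\log m$, with optimal exponent |

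The proof in [11] loses logarithms in many places. One of these losses is specific to the Fourier design. It comes from the bound [11, Lemma 48]
$$\max_l\sum_j|b_l^{\mathsf H}b_j|\le4\log m. \tag{1}$$
The left side is the Lebesgue constant of the Dirichlet kernel. Using (1) discards all cancellation among the samples, so it looks like an artifact of the analysis.

### 1.3 This paper

We show that the logarithm in (1) is a real cost and that the other eight can be removed.

- **Upper bound (informal):** if $m\gtrsim\mu^2K\log m$, the iterates stay incoherent and converge linearly.
- **Lower bound (informal):** if $m=\mu^2K\log^{1-\varepsilon}m$, gradient descent can start from an incoherent point and amplify both its coherence and its error polynomially.

### 1.4 Notations

Throughout,
$$\ell=\log m,\qquad\alpha=m/K,\qquad\theta=\mu^2/\alpha,\qquad\kappa=\sqrt{\theta\ell}.$$
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|w\|_m=\|w\|/\sqrt m$ for $w\in\mathbb C^m$. Products of vectors in $\mathbb C^m$ are entrywise. The submatrix of $A$ with rows in $J$ is $A_J$. We write $\mathbb E[F;\mathcal E]=\mathbb E[F1_{\mathcal E}]$.

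Constants $c,C$ may change from line to line. In the lower bound, constants may depend on the fixed parameters $\varepsilon,\gamma,\eta$. We always take $m$ large.

## 2 How implicit regularization breaks down: a case study

This section is informal, and no proof relies on it.

Suppose the Fourier transform $\sqrt mBh^\star$ has a peak $\sqrt\alpha\,U^\star$ on a set $I$ of far fewer than $K$ frequencies. Then $|U^\star|^2\le\theta$. The vectors $a_j$ with $j\in I$ are nearly orthogonal, so gradient descent can move each $a_j^{\mathsf H}x$ separately.

On $I$, write $\sqrt mBh=\sqrt\alpha\,U$ and $a_j^{\mathsf H}x=\overline{W_j}\,a_j^{\mathsf H}x^\star$. With $P=BB^{\mathsf H}$ and $R=UW-U^\star$, Algorithm 1 becomes approximately
$$U\leftarrow U-\eta P(R\overline W),\qquad W\leftarrow W-\eta(W-1)-\eta R\overline U .$$

The spectral initialization leaves a small imprint, $W\approx1+|U^\star|^2$. The error $X=U-U^\star$ therefore evolves roughly as
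$$X\leftarrow(1-\eta)X-2\eta(1-\eta)^tP(|U^\star|^2X).$$
The operator $P|U^\star|^2$ has norm at most $\theta$ on $\ell_2$. On $\ell_\infty$ its norm can be of order $\theta\ell$. When $\theta\ell\gg1$, the error shrinks in $\ell_2$ while it concentrates on a few frequencies. Once $|U|$ is large there, the cubic terms take over.

The difficulty is to follow this nonlinear phase until it becomes visible in $\ell_2$. We do so by computing one Taylor coefficient of the iterate as a function of the filter.

## 3 Main results

### 3.1 One logarithm is sufficient

**Theorem 1.** *There are absolute constants $C_0,C$ such that the following holds. Suppose $K\ge\log m$, $\mu(h^\star)\le\mu$, $1/m\le\eta\le1/2$, and*
$$m\ge C_0\,\mu^2K\log m .$$
*With probability $1-O(m^{-10})$, Algorithm 1 has $\mathrm{err}_0\le C\sqrt{\mu^2K/m}$ and, for all $t\ge0$,*
$$\mathrm{err}_t\le C(1-\eta/2)^t\,\mathrm{err}_0,\qquad\mu(h^t)\le2\mu .$$

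### 3.2 One logarithm is necessary

**Theorem 2.** *Fix $\varepsilon,\gamma,\eta\in(0,1)$. There is $c>0$ such that the following holds for all large $K$ and all $m$ with $K^{1+\gamma}\le m\le K^{2-\gamma}$. Define $\mu$ by*
$$m=\mu^2K\log^{1-\varepsilon}m .$$
*There exist a deterministic unit vector $h^\star$ with $\mu(h^\star)\le\mu$ and a time $T\le\log\log m$ such that, for every unit vector $x^\star$, with probability at least $1-K^{-c}$,*
$$\mathrm{err}_0\le K^{-c},\qquad\mu(h^0)\le\mu,$$
*but*
$$\mathrm{err}_T\ge K^c\,\mathrm{err}_0,\qquad\mu(h^T)\ge K^c\mu .$$

- **Optimal exponent.** On these instances, the incoherence bound of [11, Theorem 3] and the stepwise contraction proved there both fail by polynomial factors. No polylogarithmic slack restores them.
- **The gradient steps cause the failure.** The filter is chosen before the design is drawn. The initialization is already $\mu$-incoherent, so projecting it as in [10] would change nothing.
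- **Scope.** Theorem 2 rules out implicit regularization and linear contraction. It does not say what happens after time $T$.

The filters in Theorem 2 have large coherence. For bounded $\mu$, a simpler obstruction shows that a constant step size still needs the order $K\log m$.

**Proposition 3.** *Let $h^\star,x^\star$ be any unit vectors and let $m\le\eta K\log(m)/3$. With probability at least $1-\exp(-m^{1/4})$, the starting points from which the gradient updates achieve $\mathrm{err}_t\to0$ form a Lebesgue null set.*

## 4 Related work

- *Blind deconvolution.* Ahmed, Recht and Romberg [1] introduced the model and its convex relaxation. The guarantees of [10, 12] use explicit regularization and hold for general $B$ with orthonormal columns and flat rows. Without regularization, Chen et al. [4] treat noisy data with $\log^9m$, and Dong and Shi [5] treat random initialization with $\log^{12}m$. We know of no earlier lower bound on the logarithmic factor for Algorithm 1.
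- *Leave-one-out analysis.* The region of incoherence and the induction along leave-one-out sequences come from [11]. Our upper bound replaces most of that argument by Gaussian concentration. It resamples a row only to compute a mean, as in stability arguments in learning theory [2].
- *Harmonic analysis.* It is classical that Toeplitz operators with rough symbols behave differently on $L^2$ and on $L^p$ [6]. A related effect underlies Rakhmanov's counterexample to Steklov's conjecture [13]. Our construction borrows the lexicographic projection on a torus from Helson and Lowdenslager [7]. We transfer it to the circle through lacunary frequencies, in the manner of Bourgain [3].

## 5 A general recipe for trajectory analysis

Write $z=(h,x)$, $u=u(h)=\sqrt mBh$ and $v=v(x)=Ax$. Stars denote values at the truth, and $r=u\bar v-u^\star\bar v^\star$. The vector $u$ lists the values of $\sum_{n=0}^{K-1}h_ne^{in\vartheta}$ at $m$ equally spaced angles $\vartheta_j$. The matrix $P=BB^{\mathsf H}$ keeps the frequencies $0,\dots,K-1$. We have
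$$\|u\|_m=\|h\|,\qquad\|u\|_\infty\le\sqrt K\|h\|,\qquad P_{jj}=1/\alpha .$$

A gradient step is $z\mapsto z-\eta g(z)$, where
$$u(g_h)=\frac{P(rv)}{\|x\|^2},\qquad g_x=\frac{A^{\mathsf H}(\bar ru)}{m\|h\|^2}. \tag{2}$$
The initialization is a zero of $g^0(z)=\big(h-Mx/\|x\|^2,\;x-M^{\mathsf H}h/\|h\|^2\big)$, where
$$u(Mx)=P(u^\star\bar v^\star v),\qquad M^{\mathsf H}h=A^{\mathsf H}(\bar u^\star v^\star u)/m. \tag{3}$$

We scale $z^0$ to lie in the slice $\mathcal V=\{z:x^{\star\mathsf H}x=1\}$. For a large absolute constant $C_1$, let
$$\mathcal B=\{z\in\mathcal V:\|z-z^\star\|\le C_1\sqrt\theta\}.$$
For small $\theta$, the error at $z\in\mathcal B$ is comparable to $\|z-z^\star\|$. Finally, put
$$\Phi(h)=\|\mathrm{diag}(u)A\|/\sqrt m,\qquad\Psi(x)=\|\mathrm{diag}(v)B\|,\qquad H_0\Delta=(\Delta_h,\;\Delta_x+x^\star\Delta_h^{\mathsf H}h^\star).$$

Both theorems use the next two lemmas, which are proved in Appendix A.

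**Lemma 1 (local geometry).** *Suppose $K\ge\ell$, $\mu(h^\star)\le\mu$ and $\alpha\ge C(\mu^2+\ell)$. There is an event $\mathcal G$ of probability $1-O(m^{-20})$, invariant under sign changes $a_j\mapsto-a_j$, on which the following hold.*

1. *$\|v^\star\|_\infty\lesssim\sqrt\ell$, and $\|A_J\|^2\lesssim K+|J|\ell$ for all $J$.*
2. *$\|M-h^\star x^{\star\mathsf H}\|\lesssim\sqrt\theta$. This inequality alone implies that $z^0\in\mathcal B$ and that $\|Dg^0-H_0\|\lesssim\sqrt\theta$ on $\mathcal B$, with derivatives taken along $\mathcal V$. In particular,*
$$\|z-z'\|\lesssim\|g^0(z)-g^0(z')\|\qquad(z,z'\in\mathcal B). \tag{4}$$
3. *If $\|h\|,\|x\|\in[1/2,2]$, then $\|Dg(z)\|\lesssim\ell+\|u\|_\infty^2/\alpha+\|v\|_\infty^2$.*
4. *Suppose $\kappa\le1$, $z\in\mathcal B$, $\|u-u^\star\|_\infty\le\mu$ and $\|v-v^\star\|_\infty\le1$. Then $\Phi(h)+\Psi(x)\lesssim1$ and, along $\mathcal V$,*
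$$\|Dg(z)-H_0\|\lesssim\kappa+\|v-v^\star\|_\infty .$$

Call two designs *close* if $\|A-A'\|_{\rm F}\le C_2\sqrt\ell$, where $C_2$ is a large absolute constant.

**Lemma 2 (local concentration).** *Let $F$ be a real function on an event $\mathcal E$ of probability at least $1/2$. Suppose $|F(A)-F(A')|\le\delta$ for all close $A,A'\in\mathcal E$. Then, outside a set of probability $m^{-20}$, $F$ is within $\delta$ of its conditional median on $\mathcal E$.*

## 6 Analysis for the upper bound

Under the assumptions of Theorem 1, $\kappa$ is at most a small absolute constant.

### 6.1 Step 1: contraction in the region of incoherence

A gradient step followed by rescaling into $\mathcal V$ is the map
$$S(z)=\big(\bar c\,(h-\eta g_h),\;(x-\eta g_x)/c\big),\qquad c=1-\eta\,x^{\star\mathsf H}g_x. \tag{5}$$
It has the form $S(z)=z-\eta\,\Xi(z,g(z))$. Here $\Xi$ is smooth near $(z^\star,0)$, uniformly in $\eta$, and $\Xi(z,0)=0$. Direct differentiation gives $\partial_g\Xi(z^\star,0)H_0=H$, where
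$$H\Delta=(\Delta_h+h^\star h^{\star\mathsf H}\Delta_h,\;\Delta_x).$$
The operator $H$ is self-adjoint with eigenvalues $1$ and $2$.

Define the convex region
$$\mathcal R(\delta)=\{z\in\mathcal B:\ \|u-u^\star\|_\infty\le\delta\mu,\ \|v-v^\star\|_\infty\le\delta\}.$$
By Lemma 1, $DS=I-\eta H+O(\eta(\kappa+\delta))$ on $\mathcal R(\delta)$. Hence, for some absolute $\delta_0>0$,
$$S\text{ is }(1-\eta/2)\text{-Lipschitz on }\mathcal R(\delta_0),\qquad S(z^\star)=z^\star. \tag{6}$$
In this section all iterates are rescaled into $\mathcal V$. It suffices to prove that they stay in $\mathcal R(C\kappa)$.

### 6.2 Step 2: introducing the auxiliary sequences

We first absorb the initialization into the trajectory. Let $S^0$ be the map (5) with $g^0$ in place of $g$ and step size $1/2$. By Lemma 1, it is $3/4$-Lipschitz on $\mathcal B$ and moves $z^\star$ by $O(\sqrt\theta)$. For large $C_1$ it therefore maps $\mathcal B$ into itself, and its fixed point is $z^0$.

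Set $z^{-m}=z^\star$ and $z^{t+1}=S^0(z^t)$ for $-m\le t\le-2$. Then $z^0=S^0(z^{-1})+O((3/4)^m)$. This last error is negligible in every estimate below. At negative times, $g$ and $\eta$ stand for $g^0$ and $1/2$.

Let $\mathcal G_t$ be the event that $\mathcal G$ holds and $z^s\in\mathcal R(\delta_0/2)$ for all $s<t$. On this event $z^t\in\mathcal B$. Primes refer to the trajectory under a second design $A'$.

**Lemma 3 (stability).** *Let $A,A'\in\mathcal G_t$.*

1. *If $A,A'$ are close, then $\|z^t-z'^t\|\lesssim\kappa/\sqrt K$.*
2. *Suppose $A,A'$ differ only in row $j$, and $|a_j^{\mathsf H}(x'^s-x^\star)|\le\delta_0$ for all $s<t$. Then $\|z^t-z'^t\|\lesssim\theta\xi^2/\sqrt K$, where $\xi=1+|a_j^{\mathsf H}x^\star|+|a_j'^{\mathsf H}x^\star|$.*

*Proof.* See Appendix A.3.

### 6.3 Step 3: establishing the incoherence condition by induction

Put $d_t=\mathbb E[u^t-u^\star;\mathcal G_t]\in\mathbb C^m$. We show, for $-m\le t\le m^2$, that
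$$\|d_t\|_\infty\le C_3\mu\kappa,\qquad\mathbb P\big(\mathcal G_t,\ z^t\notin\mathcal R(C\kappa)\big)\le m^{-18}. \tag{7}$$
The case $t=-m$ is trivial. If (7) holds before time $t$, then $\mathbb P(\mathcal G_t^c)\le m^{-15}$.

**Step 3(a): concentration.** By Lemma 3, each coordinate of $u^t-u^\star$ and of $v^t-v^\star=A(x^t-x^\star)$ changes by $O(\kappa)$ between close designs in $\mathcal G_t$. These coordinates are $O(\sqrt K)$ on $\mathcal G_t$. Apply Lemma 2 to their real and imaginary parts. Outside a set of probability $m^{-18}$, every coordinate is within $O(\kappa)$ of its mean over $\mathcal G_t$.

**Step 3(b): the mean of $v^t-v^\star$.** Replacing $a_j$ by $-a_j$ preserves $\mathcal G_t$ and $z^t$, and it flips the sign of $v^t_j-v^\star_j$. So this mean is zero.

**Step 3(c): the mean of $u^t-u^\star$.** Write $z=z^{t-1}$. By (2) and (3), $u(g_h)=PF$ with
$$F_j(z,a_j)=\frac{u_j|a_j^{\mathsf H}x|^2-u_j^\star\,\overline{a_j^{\mathsf H}x^\star}\,a_j^{\mathsf H}x}{\|x\|^2}.$$
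At negative times the factor $|a_j^{\mathsf H}x|^2$ is replaced by $\|x\|^2$.

Let $A'$ be $A$ with row $j$ redrawn independently. The trajectory $z'$ is independent of $a_j$. By a Gaussian tail bound, the hypotheses of Lemma 3(2) hold with probability $1-O(m^{-15})$. When they hold, $\xi^2\lesssim\ell$ and
$$|F_j(z,a_j)-F_j(z',a_j)|\lesssim\mu\theta\xi^4 .$$
The exceptional event contributes $o(\mu/m)$ to the means, by Cauchy–Schwarz. Since $x^{\star\mathsf H}x'=1$ and $\|x'\|^2=1+O(\theta)$,
$$\mathbb E_{a_j}F_j(z',a_j)=u_j'-u_j^\star/\|x'\|^2=u_j'-u_j^\star+O(\mu\theta).$$
Thus $\mathbb E[F;\mathcal G_t]=d_{t-1}+O(\mu\theta)$ in each coordinate.

By (5),
$$u^t=u^{t-1}-\eta PF+(1-1/\bar c)\,u^t,\qquad|c-1|\lesssim\eta\sqrt\theta .$$
Take means, and use $Pd_{t-1}=d_{t-1}$, the bound (1) and Step 3(a). This gives
$$\|d_t\|_\infty\le(1-\eta)\|d_{t-1}\|_\infty+C\eta\big(\mu\theta\ell+\sqrt\theta(\mu+\|d_t\|_\infty)\big)+m^{-10}.$$
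Since $\theta\ell+\sqrt\theta\le2\kappa$, the first part of (7) follows for large $C_3$. Steps 3(a) and 3(b) then give the second part.

By (6), $\|z^t-z^\star\|\le e^{-m/2}$ at $t=m^2$. From then on, membership in $\mathcal R(C\kappa)$ follows from Cauchy–Schwarz. Theorem 1 follows from (6). ∎

## 7 Analysis for the lower bound

Decreasing $\varepsilon$ strengthens Theorem 2, so assume $\varepsilon\le\gamma/100$. Now $\theta=\ell^{-1+\varepsilon}$. Put
$$\beta=\sqrt\theta/3,\qquad k=\lceil8/\varepsilon\rceil,\qquad\nu=K^{-\gamma/5}.$$
Both $\alpha$ and $K/\alpha$ are at least $\nu^{-5}$. Let $T$ be the largest integer with $3^T\le c_1\ell/\log\ell$, where $c_1=c_1(\gamma)$ is a small constant.

### 7.1 Step 1: blow-up in a deterministic system

We use trigonometric polynomials in variables $\zeta_1,\dots,\zeta_\lambda,\zeta$ on the unit circle, in this order. The number $\lambda\le3^T$ is specified in Lemma 5.

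Let $\Pi$ keep the constant term and the monomials whose last nonzero exponent is positive. Let $\tilde\Pi$ keep the constant term and the monomials whose last nonzero exponent is negative.

Each field $F$ has a partner $\tilde F$, which plays the role of its conjugate but is treated as independent. Every equation comes with a partner equation, obtained by exchanging tilded and untilded symbols.

The parameters of the system are
$$Y=\tau+\zeta Y_1,\qquad\tilde Y=\tilde\tau+\zeta^{-1}\tilde Y_1 .$$
Call them *admissible* if:

- $\tau,\tilde\tau$ are constants of modulus at most $\ell^{-3}$;
- $Y_1,\tilde Y_1$ are trigonometric polynomials in $\zeta_1,\dots,\zeta_\lambda$, of degree at most $k+1$ in each variable and with supremum norm at most $\beta$.

Call them *physical* if in addition $\tilde Y=\overline Y$. In that case every partner is the complex conjugate.

The initial state is
$$U^\star=Y-\tfrac12X_0,\qquad U_0=Y+\tfrac12X_0,\qquad W_0=1+U^\star\tilde U_0 .$$
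Here $X_0$ should solve the spectral equation
$$X_0=\Pi\big[U^\star\tilde U^\star U_0\big]=\Pi\big[(Y^2-\tfrac14X_0^2)(\tilde Y-\tfrac12\tilde X_0)\big]. \tag{8}$$
Equation (8) has a unique formal power series solution in $(Y,\tilde Y)$ without constant term. We *define* $X_0$ as the sum of its terms of order at most $\ell^2$. Taking the midpoint $Y$ as the parameter is what keeps this series small when $\theta\ell\gg1$.

With $U_t=U^\star+X_t$ and $R_t=X_tW_t+U^\star(W_t-1)$, define
$$X_{t+1}=X_t-\eta\,\Pi[R_t\tilde W_t],\qquad W_{t+1}=W_t-\eta(W_t-1)-\eta R_t\tilde U_t. \tag{9}$$

**Lemma 4 (crude bounds).** *For admissible parameters, $\|X_0\|_\infty\lesssim\beta^3$, and (8) holds up to an error $m^{-10}$. For $t\le T$, the fields $X_t,U_t,W_t$ and their partners are bounded by $\ell^{3^t}$. They have degree at most $\ell^4$ in the parameters and in each torus variable.*

On the circle, define
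$$\omega(e^{i\vartheta})=1-\sin^{2k}(\vartheta/2),\qquad J(e^{i\vartheta})=\sin\vartheta\,\sin^{2k}(\vartheta/2),$$
and put $\Omega_j=\prod_{l<j}\omega(\zeta_l)$. Since $|J|\le1-\omega$, telescoping gives $\sum_j|J(\zeta_j)|\Omega_j\le1$.

**Lemma 5 (one large coefficient).** *There are integers $\lambda\in[3^{T-k},3^T]$ and $i_\ast\le\lambda/k$ with the following property. For $\beta'>0$, let*
$$Y=\tau+\beta'\zeta\sum_{j\le\lambda}\sigma_jJ(\zeta_j)\Omega_j,\qquad\tilde Y=\tau+\beta'\zeta^{-1}. \tag{10}$$
*Then the coefficient of $\tau^{i_\ast}\sigma_1\cdots\sigma_\lambda$ in $X_T$ has $L^2$ norm at least $(c\beta'^2\lambda^{1-1/(4k)})^\lambda$, where $c=c(k,\eta)>0$.*

Both lemmas are proved in Appendix B. The parameters (10) are not physical, but they lead to a physical example.

**Lemma 6 (blow-up).** *Some physical parameter $Y$ satisfies $\|X_T\|_{L^2}\ge\ell^{\varepsilon\lambda/4}\ge m^c$.*

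*Proof.* Let $c_2=\varepsilon3^{-k}/12$ and $\beta'=c_2\beta$. Apply Cauchy's formula on $|\tau|=c_2\ell^{-3}$, $|\sigma_j|=1$. Since $\lambda=\ell^{1-o(1)}$, Lemma 5 gives a pair (10) with
$$\|X_T\|_{L^2}\ge\ell^{\lambda(\varepsilon-3/k-1/(4k)-o(1))}\ge\ell^{\varepsilon\lambda/2}.$$

Put $Y'=(Y+\overline{\tilde Y})/2$ and $Y''=(Y-\overline{\tilde Y})/(2i)$. Consider the parameters $(Y'+\xi Y'',\ \overline{Y'}+\xi\overline{Y''})$. They are admissible for complex $|\xi|\le1/(2c_2)$, physical for real $\xi$, and equal to $(Y,\tilde Y)$ at $\xi=i$.

The function $\log\|X_T\|_{L^2}$ is subharmonic in $\xi$. By Lemma 4 it is at most $3^T\log\ell$. In the upper half-disc, the circular arc has harmonic measure $(4/\pi)\arctan(2c_2)\le3c_2$ at $i$. The two-constants theorem [14] gives
$$\tfrac12\varepsilon\lambda\log\ell\le\max_{\xi\text{ real}}\log^+\|X_T\|_{L^2}+3c_23^T\log\ell .$$
The last term is at most $\tfrac14\varepsilon\lambda\log\ell$. ∎

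### 7.2 Step 2: constructing the filter

Let $I=\{j:|\vartheta_j|\le\nu^2/\alpha\}$, so that $|I|\asymp\nu^2K$. Choose a trigonometric polynomial $\varphi$ of degree $O(\ell\alpha/\nu^2)$, with values in $[0,1]$, such that
$$\varphi\ge1-m^{-10}\ \text{ on }|\vartheta|\le\frac{\nu^2}{2\alpha},\qquad\varphi\le m^{-10}\ \text{ on }|\vartheta|\ge\frac{\nu^2}{\alpha}.$$
To obtain it, convolve the indicator of an interval with a normalized $O(\ell)$-th power of a Fejér kernel.

Put $Q=\lceil\ell^5\rceil$ and $N_j=Q^{j+1}\deg\varphi$ for $0\le j\le\lambda+1$. Take $Y$ from Lemma 6. For each angle $\vartheta$:

1. run the system with the physical parameter $\varphi(\vartheta)Y$;
2. substitute $\zeta_j=e^{iN_j\vartheta}$ and $\zeta=e^{iN_{\lambda+1}\vartheta}$;
3. multiply $U^\star,U_t,X_t,R_t$ by $e^{iN_0\vartheta}$.

From now on the same letters denote the resulting vectors in $\mathbb C^m$. They have three properties.

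*They solve (8) and (9) with $P$ in place of $\Pi$, up to the error $m^{-10}$ in (8).* All frequencies have modulus at most
$$Q^{\lambda+3}\deg\varphi\lesssim m^{6c_1}\ell\nu^3K=o(K).$$
By Lemma 4, the powers of $\varphi$ have degree less than $N_0$. Hence distinct torus monomials occupy disjoint frequency bands. After multiplication by $e^{iN_0\vartheta}$, a band is positive if $\Pi$ keeps the monomial and negative otherwise.

*They are localized on $I$.* The fields $U^\star$, $X_t$ and $W_t-1$ vanish when $\varphi=0$, and they are bounded by $2\ell^{3^T}$ for complex $|\varphi|\le1$. By the Schwarz lemma they are $O(m^{-9})$ off $I$.

*They blow up.* By Bernstein's inequality in the variable $\varphi$, the torus field $X_T$ changes by $o(1)$ as $\varphi$ ranges over $[1-m^{-10},1]$. Parseval's identity over the disjoint bands then gives
$$\sqrt\alpha\,\|X_T\|_m\gtrsim\nu m^c. \tag{11}$$

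Define the filter by
$$u(h^\star)=u_\circ+\sqrt\alpha\,U^\star,\qquad u_\circ=(1-\alpha\|U^\star\|_m^2)^{1/2}=1-O(\nu^2).$$
Since $U^\star$ has no constant term, $\|h^\star\|=1$. Moreover $\mu(h^\star)\le1+2\beta\sqrt\alpha\le\mu$.

### 7.3 Step 3: tracking the iterates by induction

Define comparison points $\hat z^t$ by
$$u(\hat h^t)=u_\circ+\sqrt\alpha\,U_t,\qquad\hat x^t=x^\star+\frac1K\sum_{j\in I}a_jv_j^\star\big(\overline{W_{t,j}}-1\big).$$
Let $\Gamma_0=\ell^{C_4}$ and $\Gamma_{t+1}=\ell^2\Gamma_t^3$, with $C_4$ a large absolute constant. For small $c_1$ we have $\Gamma_T\le\nu^{-1/10}$. At time $t$, the notation $\tilde O(\cdot)$ hides a factor $\ell^{C3^t}$ with $C$ absolute. Such factors are at most $\Gamma_t$.

**Lemma 7 (the comparison points nearly follow the algorithm).** *With probability $1-O(T\nu)$, we have $\|\hat z^0-z^\star\|\lesssim\nu\ell$ and $\|g^0(\hat z^0)\|=\tilde O(\nu^2)$. Moreover, for $t\le T$,*
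$$\|\hat z^t-z^\star\|=\tilde O(\nu),\qquad x^{\star\mathsf H}\hat x^t=1+\tilde O(\nu^2),\qquad\|v(\hat x^t)\|_\infty=\tilde O(1),$$
*and for $t<T$,*
$$\|\hat z^{t+1}-\hat z^t+\eta g(\hat z^t)\|=\tilde O(\nu^2).$$

*Proof.* See Appendix B.3.

Let $z^{t,(j)}$ be the iterates of Algorithm 1 run without sample $j$. They are independent of $a_j$. In this section, only the initial points are rescaled into $\mathcal V$. The induction hypotheses are
$$\|z^t-\hat z^t\|\le\nu^2\Gamma_t,\qquad\max_j\|z^t-z^{t,(j)}\|\le\frac{\Gamma_t}{\sqrt K},\qquad\|u^t\|_\infty\le\sqrt\alpha\,\Gamma_t,\qquad\|v^t\|_\infty\le\Gamma_t. \tag{12}$$
We work on $\mathcal G$, on the event of Lemma 7, and on the event that $|a_j^{\mathsf H}x^{t,(j)}|\lesssim\sqrt\ell\,\|x^{t,(j)}\|$ for all $j$ and all $t\le T$.

Suppose (12) holds at time $t$. The points $z^t$, $\hat z^t$ and $z^{t,(j)}$ lie within $o(1)$ of $z^\star$. All of them satisfy the last two bounds of (12) up to constants. By Lemma 1(3), $g$ is $O(\Gamma_t^2)$-Lipschitz on their convex hull. We check the four bounds at time $t+1$.

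- Lemma 7 gives $\|z^{t+1}-\hat z^{t+1}\|\lesssim\nu^2\Gamma_t^3$.
- Sample $j$ contributes at most $C(\sqrt K/m)|r_j|(|u_j|+|v_j|)\lesssim\Gamma_t^3/\sqrt K$ to $g$. Hence $\|z^{t+1}-z^{t+1,(j)}\|\lesssim\Gamma_t^3/\sqrt K$.
- By (1) and (2), $\|u^{t+1}\|_\infty\lesssim\ell\sqrt\alpha\,\Gamma_t^3$.
- Comparing with $x^{t+1,(j)}$ gives $|v_j^{t+1}|\lesssim\sqrt\ell+\Gamma_t^3$.

Thus (12) holds up to time $T$, given the base case below.

It follows that $\mathrm{err}_0\lesssim\nu\ell$. On the other hand, by (11),
$$\mathrm{err}_T\ge\|h^T(x^{T\mathsf H}x^\star)-h^\star\|\ge\sqrt\alpha\|X_T\|_m-C\nu^2\Gamma_T\gtrsim\nu m^c .$$
Likewise, the restriction of $u^T-u^\star$ to $I$ has $\|\cdot\|_m$ norm $\gtrsim\nu m^c$. Since $|I|/m\asymp\nu^2/\alpha$, we get $\mu(h^T)\gtrsim\sqrt\alpha\,m^c$. These are the claims of Theorem 2 at time $T$.

### 7.4 The base case: spectral initialization

It remains to prove (12) at $t=0$ and to show $\mu(h^0)\le\mu$. We drop the time index.

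By Lemma 7, rescaling $\hat z$ into $\mathcal V$ moves it by $\tilde O(\nu^2)$. So (4) gives $\|z-\hat z\|=\tilde O(\nu^2)$. In particular $\|z-z^\star\|\lesssim\nu\ell$.

Put $L=1+\|u\|_\infty/\sqrt\alpha$ and $M^{(j)}=M-y_jb_ja_j^{\mathsf H}$. Since $\|M-M^{(j)}\|\le\sqrt\theta$, inequality (4) also applies to $M^{(j)}$. It yields
$$\sqrt K\|z-z^{(j)}\|\lesssim\sqrt{\ell/\alpha}\,(|u_j|+|v_j|).$$
We also have $|v_j|\lesssim\sqrt\ell+\sqrt K\|z-z^{(j)}\|$. Therefore
$$\sqrt K\|z-z^{(j)}\|+|v_j|\lesssim\sqrt\ell\,L, \tag{13}$$
and it suffices to bound $\|u\|_\infty$.

From $M^{\mathsf H}h=\|h\|^2x$ and its leave-one-out version,
$$\|h\|^2v_j=\frac{\|a_j\|^2}{m}\bar u_j^\star v_j^\star u_j+\|h^{(j)}\|^2a_j^{\mathsf H}x^{(j)}+(M^{(j)}a_j)^{\mathsf H}(h-h^{(j)}).$$
Since $\mathbb E\|M\|_{\rm F}^2\lesssim K/\alpha$, we have $\|M\|^2_{\rm F}\le K/(\alpha\nu)$ with probability $1-O(\nu)$. By independence and Gaussian tail bounds, with high probability and for all $j$,
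$$\|M^{(j)}a_j\|\lesssim\sqrt\ell\,\|M^{(j)}\|_{\rm F},\qquad|a_j^{\mathsf H}x^{(j)}-v_j^\star|\lesssim\sqrt\ell\,\|x^{(j)}-x^\star\|,\qquad\|a_j\|^2=K+O(\sqrt{K\ell}).$$
Together with (13), these give
$$v=v^\star(1+\bar u^\star u/\alpha)+O(\nu\ell^2L)$$
in supremum norm. Substitute this into $\|x\|^2u=P(u^\star\bar v^\star v)$ and use (1):
$$u=P(|v^\star|^2F)+O(\sqrt\alpha\,\nu\ell^4L),\qquad F=u^\star+|u^\star|^2u/\alpha .$$

The vector $F$ has frequencies in $(-K,2K)$. So $P((|v^\star|^2-1)F)$ depends only on the projection of $|v^\star|^2-1$ onto the frequencies in $(-2K,2K)$. By Bernstein's inequality, that projection has supremum norm $O(\sqrt{\ell/\alpha})$ with high probability.

Let $\mathcal T=P\,\mathrm{diag}(|u^\star|^2)/\alpha$. We obtain
$$(I-\mathcal T)u=u^\star+O(\sqrt\alpha\,\nu\ell^4L),\qquad(I-\mathcal T)u(\hat h)=u^\star+O(\ell),$$
where the second identity comes from (8).

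Now $\|\mathcal T^n\|_{\infty\to\infty}$ is at most $(4\theta\ell)^n$ by (1). It is also at most $\sqrt m\,\theta^n$, because $\|\mathcal T\|\le\theta$. The geometric mean of these bounds with weights $1-2\varepsilon$ and $2\varepsilon$ is at most $m^\varepsilon(4\ell^{-\varepsilon})^n$. Hence
$$\|(I-\mathcal T)^{-1}\|_{\infty\to\infty}\le2m^\varepsilon\le2\nu^{-1/10}.$$
It follows that $\|u-u(\hat h)\|_\infty\le\sqrt{\alpha\nu}\,L$. Since $\|u(\hat h)\|_\infty\le1+2\beta\sqrt\alpha$, we conclude that $L\le2$ and $\mu(h^0)\le3\beta\sqrt\alpha=\mu$. With (13), this completes the proof of Theorem 2. ∎

## 8 Discussions

For the model and algorithm of [11], the optimal exponent of the logarithm is one. Several questions remain open.

- *After the blow-up.* We follow the iterates only while the error is polynomially small. We have not proved that they never return to the truth.
- *Lower-order factors.* Theorems 1 and 2 leave a gap of $\log^{o(1)}m$. Theorem 2 is asymptotic, and we have not tried to make its constants practical.
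- *Flat filters and small steps.* Theorem 2 uses polynomially large coherence, and Proposition 3 weakens as $\eta\to0$. Neither excludes $m=o(K\log K)$ for bounded $\mu$ and a slowly vanishing step size.

## A Proofs for the general lemmas and Proposition 3

### A.1 Proof of Lemma 2

Consider the parts of $\mathcal E$ where $F$ is at most, and at least, its conditional median. Each has probability at least $1/4$. By Gaussian isoperimetry [8], outside a set of probability $m^{-20}$ the design is close to a point of each part. ∎

### A.2 Proof of Lemma 1

Part 1 follows from the standard norm bound for Gaussian matrices and a union bound over $J$.

Let $N=B^{\mathsf H}\mathrm{diag}(|v^\star|^2)B$ and $N'=A^{\mathsf H}\mathrm{diag}(|u^\star|^2)A/m$. The subexponential matrix Bernstein inequality [16, Theorem 6.2], with variance and scale $O(1/\alpha)$, gives $\|N-I\|\lesssim\sqrt{\ell/\alpha}$. Bernstein's inequality and a net argument [11, Lemma 57] give $\|N'-I\|\lesssim\sqrt\theta$. In particular $\Phi(h^\star),\Psi(x^\star)\le\sqrt2$.

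Write $A=v^\star x^{\star\mathsf H}+A_\perp$, where $A_\perp$ is independent of $v^\star$. Then
$$M-h^\star x^{\star\mathsf H}=(N-I)h^\star x^{\star\mathsf H}+m^{-1/2}B^{\mathsf H}\mathrm{diag}(u^\star\bar v^\star)A_\perp .$$
The matrix $B^{\mathsf H}\mathrm{diag}(u^\star\bar v^\star)$ has $K$ rows and norm $O(\mu)$. Conditioning on $v^\star$ shows that the second term has norm $O(\sqrt\theta)$.

For the first term, $\mathbb E\|(N-I)h^\star\|^2=1/\alpha$. On the event $\|N\|\le2$, this vector is an $O(\mu/\sqrt m)$-Lipschitz function of $A$. Lemma 2 bounds its norm by $C(\alpha^{-1/2}+\mu\sqrt{\ell/m})\lesssim\sqrt\theta$.

The same argument gives $\|M'-h^\star x^{\star\top}\|\lesssim\sqrt\theta$ for $M'=m^{-1/2}B^{\mathsf H}\mathrm{diag}(u^\star v^\star)\bar A$. Let $\mathcal G$ be the event that part 1 and these bounds on $N,N',M,M'$ hold. The rest of part 2 follows from Wedin's theorem and by differentiating $g^0$.

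For parts 3 and 4, note that $\Psi(x)\le\|v\|_\infty$. Applying part 1 to the level sets $J=\{j:|u_j|^2>s\}$ and integrating in $s$ gives
$$\Phi(h)^2\lesssim\|u\|_\infty^2/\alpha+\ell\|h\|^2. \tag{14}$$

Tested against a vector, the numerators of $g$ and their derivatives are sums of forms bounded by
$$\frac1m\sum_j|u_j(h_1)u_j(h_2)v_j(x_1)v_j(x_2)| .$$
We have $\|u(h)v(x)\|_m\le\min\{\Phi(h)\|x\|,\|h\|\Psi(x)\}$. By Cauchy–Schwarz, we may therefore measure any two of the four arguments in Euclidean norm and the other two by $\Phi$ or $\Psi$. This proves part 3.

Under the hypotheses of part 4, the same bound and (14) give
$$\|Dg(z)-Dg(z^\star)\|\lesssim\Phi(h-h^\star)+\Psi(x-x^\star)+\|z-z^\star\|\lesssim\kappa+\|v-v^\star\|_\infty .$$
Finally, along $\mathcal V$,
$$Dg(z^\star)\Delta=(N\Delta_h+M'\overline{\Delta_x},\ M'^\top\overline{\Delta_h}+N'\Delta_x)=H_0\Delta+O(\kappa\|\Delta\|).\qquad∎$$

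### A.3 Proof of Lemma 3

In both cases, each $z'^s$ with $s<t$ lies in the region $\mathcal R(\delta_0)$ defined by $A$. For close designs this holds because $\|(A-A')(x'^s-x^\star)\|\lesssim\kappa$. By the contraction of $S$ and $S^0$,
$$\|z^{s+1}-z'^{s+1}\|\le(1-\eta/2)\|z^s-z'^s\|+C\eta\,\|g_A(z'^s)-g_{A'}(z'^s)\|.$$
So it suffices to bound the last norm uniformly in $s$.

By (2) and (3), the design enters through terms
$$B^{\mathsf H}(u_1\bar v_1v_2)/\sqrt m\qquad\text{and}\qquad A^{\mathsf H}(\bar u_1u_2v_1)/m,$$
with $u_1,u_2\in\{u,u^\star\}$ and $v_1,v_2\in\{v,v^\star\}$. Each term contains $A$ twice. Replace one occurrence at a time by $A'$. Bound one factor $u_i$ by $2\mu$, and use $\Phi,\Psi\lesssim1$ under both designs for the rest. The change is $O(\mu\|A-A'\|/\sqrt m)$, which is $O(\kappa/\sqrt K)$ for close designs.

In the second case only sample $j$ changes. Under either design it contributes $O((\mu\xi^2+\mu^2\xi)\sqrt K/m)=O(\theta\xi^2/\sqrt K)$. ∎

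### A.4 Proof of Proposition 3

As a real linear map, $Dg(z^\star)$ is symmetric with quadratic form $\|u(\Delta_h)\bar v^\star+u^\star\overline{v(\Delta_x)}\|_m^2$. Testing with $\Delta=(b_j/\|b_j\|,0)$ shows that its top eigenvalue is at least $\max_j|v_j^\star|^2/\alpha$. With the stated probability, this is at least $3\ell/(4\alpha)>2/\eta$.

The map $Dg(z^\star)$ vanishes on the rescaling directions. So the rational map $S$ in (5) has a Jacobian eigenvalue below $-1$ at $z^\star$. This Jacobian is almost surely invertible, because $\det(I-\eta Dg(z^\star))$ is a nonzero polynomial in the design. In particular, preimages of null sets under $S$ are null.

By the center-stable manifold theorem [15, Theorem III.7], the points whose orbits remain near $z^\star$ lie in a submanifold of positive codimension. Every convergent orbit eventually enters this null set, so the starting points of such orbits form a null set. This last argument is that of [9]. ∎

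## B Proofs for the lower bound

### B.1 Proof of Lemma 4

On a term $F(\zeta_1,\dots,\zeta_\lambda)\zeta^j$, the operator $\Pi$ is the identity if $j>0$ and zero if $j<0$. For $j=0$, it is the mean plus $\lambda$ one-variable Riesz projections, each applied after averaging out the later variables. On polynomials of degree at most $\ell^5$ in each variable, its supremum operator norm is therefore $O(\lambda\log\ell)=O(\ell)$.

Let $F_{n,j}$ be the part of a series $F$ that has order $n$ in the parameters and exponent $j$ in $\zeta$. The norm
$$\|F\|_\ast=\sum_{n,j}2^n\|F_{n,j}\|_\infty$$
is submultiplicative, and $\|Y\|_\ast\le3\beta$. Iterate the right side of (8) from zero, discarding orders above $\ell^2$. This reaches $X_0$ after finitely many steps.

Split an iterate into parts $X^{[0]},X^{[1]},X^{[2]}$, with $\zeta$-exponent $0$, $1$ and at least $2$ respectively. Split its partner in the same way, with opposite signs. We claim that, for large $C$, the iteration preserves the bounds
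$$\|X^{[0]}\|_\ast\le C\beta^2\ell^{-2},\qquad\|X^{[1]}\|_\ast\le C\beta^3,\qquad\|X^{[2]}\|_\ast\le\ell^{-3}.$$
Expand the cubic expression in (8), and note that $\beta^4\ell\to0$.

- Its total norm is at most $27\beta^3(1+o(1))$. This gives the second bound.
- A term with exponent other than $1$ contains one of $\tau,X^{[0]},X^{[2]}$ or a partner. These terms have total norm $O(\beta^2\ell^{-3}+\beta^4\ell^{-2})=o(\ell^{-3})$. This gives the third bound.
- Among terms with exponent $0$, those containing $\tau,X^{[2]}$ or a partner have norm at most an absolute constant times $\beta^2\ell^{-3}$. Any other such term has $X^{[0]}$ as an untilded factor. It then comes from $X^2$, so its norm is $O(\beta^4\|X^{[0]}\|_\ast)=o(\beta^2\ell^{-3})$. Applying $\Pi$ gives the first bound.

Thus $\|X_0\|_\ast\lesssim\beta^3$. The error in (8) consists of orders above $\ell^2$, so it is $O(\ell2^{-\ell^2})$.

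The initial fields are bounded by $2$ and have degree at most $2\ell^2$ in the parameters. Each step of (9) at most triples the degree, and it replaces a bound $G\ge1$ by $O(\ell G^3)$. The remaining claims follow. ∎

### B.2 Proof of Lemma 5

Averaging over $\zeta$ and over the reflections $\zeta_j\mapsto\bar\zeta_j$ does not increase the $L^2$ norm. We compute the averaged coefficient exactly.

After averaging over $\zeta$, each $\sigma_j$ comes with a factor $\beta'^2$, so we may take $\beta'=1$. We need only terms that are multilinear in $\sigma$, so we set $\sigma_j^2=0$.

**A symbol calculus.** Split $J=J^++J^-$ into positive and negative frequencies. Let $\chi$ be the even part of $J^+$. Since $J$ is odd, the even part of $J^-$ is $-\chi$. Also
$$\chi(1)=\frac1{2\pi i}\int_0^\pi J(e^{i\vartheta})\cot(\vartheta/2)\,d\vartheta\ne0 .$$
Put
$$p_j=\sigma_jJ^+(\zeta_j)\Omega_j,\qquad q_j=\sigma_jJ^-(\zeta_j)\Omega_j,\qquad e_j=\sigma_j\chi(\zeta_j)\Omega_j .$$

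Regard each field as a formal polynomial $F=\sum_nF_n\zeta^n$ in $\tau$ and the letters $p_j,q_j$. The product of two letters with the same index is zero. On $F_0$, the operator $\Pi$ keeps the monomials without letters and those whose letter of highest index is a $p$. The operator $\tilde\Pi$ does the same with $q$. Our averaging takes $F_0$ and substitutes $p_j\mapsto e_j$ and $q_j\mapsto-e_j$.

Let $\mathrm{ev}_j$ make this substitution for indices below $j$, keep $p_j,q_j$, and set the later letters to zero. Put $s_j=e_1+\dots+e_{j-1}$. Since $e_j^2=0$, every polynomial $G$ satisfies
$$G(s_{j+1})-G(s_j)=e_j\,G'(s_j). \tag{15}$$

A *symbol* is an expression $F^\circ+F^{1}w+F^{2}\tilde w+F^+w\tilde w$. Its four components are polynomials in $(s,\tau)$, and we impose $w^2=\tilde w^2=0$. We say that $F$ has this symbol if, for every $j$,
$$\begin{aligned}
\mathrm{ev}_jF_0&=F^\circ(s_j)+F^+(s_j)\,p_j+(F^+-\partial_sF^\circ)(s_j)\,q_j,\\
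\mathrm{ev}_jF_1&=F^1(s_j)(p_j+q_j),\qquad\mathrm{ev}_jF_n=0\quad(n\ge2),\\
\mathrm{ev}_jF_{-1}&\equiv F^2(s_j)\quad\text{modulo }p_j,q_j .
\end{aligned}$$
The parameters $Y,\tilde Y$ have symbols $\tau+w$ and $\tau+\tilde w$. Multiplying out these identities shows that symbols respect sums and products.

We next compute the projections. The part of $F_0$ whose highest letter is $p_l$ evaluates to $F^+(s_l)e_l$. The part whose highest letter is $q_l$ evaluates to $(\partial_sF^\circ-F^+)(s_l)e_l$. Summing over $l<j$ with (15) gives the symbols
$$\begin{aligned}
\Pi F&:\quad F^\circ|_{s=0}+\int_0^sF^+\,ds+F^1w+F^+w\tilde w,\\
\tilde\Pi F&:\quad F^\circ-\int_0^sF^+\,ds+F^2\tilde w .
\end{aligned} \tag{16}$$

So every field has a symbol that does not depend on $\lambda$. By (15), the average of $X_T$ equals $X_T^\circ(e_1+\dots+e_\lambda)$. If $\tau^{i_\ast}s^\lambda$ has coefficient $b$ in $X_T^\circ$, then the averaged coefficient of $\tau^{i_\ast}\sigma_1\cdots\sigma_\lambda$ is
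$$b\,\lambda!\prod_{j\le\lambda}\chi(\zeta_j)\,\omega(\zeta_j)^{\lambda-j}. \tag{17}$$

**The leading monomial.** Order the monomials by their growth along $\tau=s^{-k-1/2}$ as $s\to\infty$. The notations $O(\cdot)$ and $o(\cdot)$ refer to this order and apply to all four components of a symbol. We identify fields with their symbols and put $\rho=1-\eta$.

*Initialization.* We have $Y^2\tilde Y=2\tau w\tilde w+O(\tau^2)$. By (16), the higher-order terms of (8) are $O(\tau^2s^3)=O(\tau)$. Hence, up to errors $O(\tau)$,
$$X_0=2\tau s,\quad\tilde X_0=-2\tau s,\quad U^\star=w-\tau s,\quad\tilde U_0=\tilde w-\tau s,$$
$$W_0=1+w\tilde w-\tau s(w+\tilde w),\qquad R_0=2\tau s .$$
Partners are obtained by exchanging $w,\tilde w$ and replacing $s$ by $-s$. By (9) and (16), both $X_1$ and $\tilde X_1$ equal $-\eta\tau s^2(1+o(1))$.

*Linear phase.* For $1\le t\le k$, we claim that
$$X_t=b_t\,\tau s^{t+1}(1+o(1)),\qquad W_t=1+\rho^tw\tilde w+O(\tau s^t), \tag{18}$$
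with $b_t\ne0$, and likewise for the partners. This holds at $t=1$.

Suppose it holds at some $t<k$. Since $w\cdot w\tilde w=0$, we have $U^\star(W_t-1)=O(\tau s^t)$. Therefore
$$R_t\tilde W_t=b_t\tau s^{t+1}\big(1+2\rho^tw\tilde w+o(1)\big).$$
By (16), $b_{t+1}=-2\eta\rho^tb_t/(t+2)$. The partner obeys the same recursion with the opposite sign. Since $\tilde U_t=O(1)$, the claim for $W_{t+1}$ follows as well.

*Nonlinear phase.* At $t=k$, the field $X_k$ has order $s^{1/2}$, while $W_k=1+\rho^kw\tilde w+o(1)$. For $t\ge k$, we claim that
$$X_t=b_t\tau^{i_t}s^{n_t}(1+o(1)),\qquad W_t=b_t'\tau^{i_t'}s^{n_t'}\big(1+\rho^kw\tilde w+o(1)\big),$$
where $X_t$ has positive order and $W_t$ has nonnegative order. The partners have the same exponents.

Indeed, if this holds at time $t$, then $R_t=X_tW_t(1+o(1))$ and $\tilde U_t=\tilde X_t(1+o(1))$. So (9) and (16) give the claim at time $t+1$, with
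$$\begin{aligned}
b_{t+1}&=-\frac{2\eta\rho^k}{n_{t+1}}\,b_tb_t'\tilde b_t', & i_{t+1}&=i_t+2i_t', & n_{t+1}&=n_t+2n_t'+1,\\
b_{t+1}'&=-\eta\,b_t\tilde b_tb_t', & i_{t+1}'&=2i_t+i_t', & n_{t+1}'&=2n_t+n_t' .
\end{aligned}$$
The partner coefficients obey the same recursions up to sign.

We start from $(i_k,n_k,i_k',n_k')=(1,k+1,0,0)$. Induction gives
$$i_t+i_t'=3^{t-k},\qquad n_t+n_t'+\tfrac12=(k+\tfrac32)3^{t-k},\qquad n_t\ge(k+1)i_t,\qquad n_t'\ge(k+1)i_t' .$$
Set $\lambda=n_T$ and $i_\ast=i_T$. Since $i_T\ge3^{T-k-1}$, these integers lie in the stated ranges.

Let $B_t$ be the minimum of $1$ and the moduli of the four leading coefficients. Then $B_{t+1}\ge c3^{-t}B_t^3$. Hence $|b_T|\ge\exp(-C3^T)\ge c^\lambda$.

Finally, $|\chi|\,\omega^\lambda\gtrsim1$ on an arc of length $c\lambda^{-1/(2k)}$. So each factor of the product in (17) has $L^2$ norm at least $c\lambda^{-1/(4k)}$. Since $\lambda!\ge(\lambda/e)^\lambda$, the lemma follows. ∎

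### B.3 Proof of Lemma 7

Fix $t$ and drop it from the notation. Here $u,v,r$ are evaluated at $\hat z$. The $O(m^{-9})$ tails off $I$ are absorbed in the errors.

On $\mathcal G$ we have $\|A_I\|\lesssim\sqrt K$. Since $|I|\asymp\nu^2K$, this gives $\|\hat z-z^\star\|=\tilde O(\nu)$, and the bound is $O(\nu\ell)$ at time $0$. The quantities $x^{\star\mathsf H}\hat x$, $\|\hat x\|^2$ and $\|\hat h\|^2$ all equal $1+\tilde O(\nu^2)$. So the denominators in $g$ and $g^0$ can be replaced by $1$.

In the sum defining $\hat x$, the terms with index other than $j$ are independent of $a_j$. Their sum has norm $\tilde O(\nu)$. Hence, with high probability and for all $j$,
$$v_j=v_j^\star\overline{W_j}+\tilde O(\nu).$$

*Samples in $I$.* Since $\alpha^{-1/2}\le\nu$, on $I$ we have
$$\begin{aligned}
rv&=\sqrt\alpha\,\big(|v^\star|^2R\overline W+\tilde O(\nu)\big), & \bar ru&=\alpha\big(v^\star\overline RU+\tilde O(\nu)\big),\\
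u^\star\bar v^\star v&=\sqrt\alpha\,\big(|v^\star|^2U^\star\overline W+\tilde O(\nu)\big), & \bar u^\star v^\star u&=\alpha\big(v^\star\overline{U^\star}U+\tilde O(\nu)\big).
\end{aligned}$$
In (2) and (3), the errors in the left column contribute $\tilde O(\sqrt\alpha\,\nu\sqrt{|I|/m})=\tilde O(\nu^2)$. Those in the right column contribute $\tilde O(K^{-1}\|A_I\|\,\nu\sqrt{|I|})=\tilde O(\nu^2)$.

If $F$ has independent centered entries, then
$$\mathbb E\|PF\|_m^2=\alpha^{-1}\mathbb E\|F\|_m^2. \tag{19}$$
So replacing $|v^\star|^2$ by $1$ in the left column causes an error of mean square $\tilde O(1/\alpha)$.

*Samples outside $I$.* Here $u=u^\star=u_\circ$, and $\hat z$ depends only on $A_I$. Condition on $A_I$. Up to errors $\tilde O(\nu^2)$, the mean contributions of these samples to $u(g_h)$, $g_x$, $u(M\hat x)$ and $M^{\mathsf H}\hat h$ are respectively
$$0,\qquad\hat x-x^\star,\qquad u_\circ,\qquad x^\star .$$
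The fluctuations have mean square $\tilde O(1/\alpha)$. For the first and third this follows from (19). The other two are averages of independent vectors with second moments $\tilde O(K)$.

Since $1/\alpha\le\nu^5$, Markov's inequality makes every fluctuation $\tilde O(\nu^2)$ with probability $1-O(\nu)$. Up to errors $\tilde O(\nu^2)$, we have shown that
$$\begin{aligned}
u(g_h)&=\sqrt\alpha\,P(R\overline W), & g_x&=\hat x-x^\star+K^{-1}A_I^{\mathsf H}(v^\star\overline RU),\\
u(M\hat x)&=u_\circ+\sqrt\alpha\,P(U^\star\overline W), & M^{\mathsf H}\hat h&=x^\star+K^{-1}A_I^{\mathsf H}(v^\star\overline{U^\star}U).
\end{aligned}$$
The first row and (9) give the claim about the gradient step. At $t=0$, the second row, equation (8) and $\overline{W_0}=1+\overline{U^\star}U_0$ give the claim about $g^0$. A union bound over $t\le T$ finishes the proof. ∎

## References

[1] A. Ahmed, B. Recht, J. Romberg. Blind deconvolution using convex programming. *IEEE Trans. Inform. Theory* 60, 2014.

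[2] O. Bousquet, A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.* 2, 2002.

[3] J. Bourgain. Some remarks on Banach spaces in which martingale difference sequences are unconditional. *Ark. Mat.* 21, 1983.

[4] Y. Chen, J. Fan, B. Wang, Y. Yan. Convex and nonconvex optimization are both minimax-optimal for noisy blind deconvolution under random designs. *J. Amer. Statist. Assoc.* 118, 2023.

[5] J. Dong, Y. Shi. Blind demixing via Wirtinger flow with random initialization. *AISTATS*, 2019.

[6] I. Gohberg, N. Krupnik. *One-Dimensional Linear Singular Integral Equations.* Birkhäuser, 1992.

[7] H. Helson, D. Lowdenslager. Prediction theory and Fourier series in several variables. *Acta Math.* 99, 1958.

[8] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[9] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

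[10] X. Li, S. Ling, T. Strohmer, K. Wei. Rapid, robust, and reliable blind deconvolution via nonconvex optimization. *Appl. Comput. Harmon. Anal.* 47, 2019.

[11] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation: gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution. *Found. Comput. Math.* 20, 2020. arXiv:1711.10467.

[12] S. Pinilla, K. Egiazarian. Blind deconvolution via invex optimization. arXiv:2612.49735.

[13] E. A. Rakhmanov. On Steklov's conjecture in the theory of orthogonal polynomials. *Mat. Sb.* 108, 1979.

[14] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

[15] M. Shub. *Global Stability of Dynamical Systems.* Springer, 1987.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
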